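\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Noisy Neighbors in High Dimensions:\\ A Short Proof of the Normal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise can change which of two points is closer to a query. Vandaele, Kang, De Bie and Saeys gave an explicit normal approximation for the probability of each outcome in high dimension $d$. They assume symmetric i.i.d.\ noise with a finite fourth moment, and true coordinate differences of size $o(d^{1/16})$. Their proof verifies Lindeberg's condition through a long calculation with truncated moments. We give a proof of less than a page. Once the difference of the squared distances is factored, two symmetries show that each coordinate contributes a linear combination of three orthonormal random variables with a fixed joint law. A single Taylor expansion of their characteristic function then gives the theorem, with no truncation and no appeal to a central limit theorem. The same proof allows coordinate differences of size $o(d^{1/2})$. We show that this rate is optimal for every admissible noise distribution except the normal one, for which no growth condition is needed.
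\end{abstract}

\section{Introduction}
\label{intro}

\paragraph{Motivation}

Many learning methods rest on comparisons of the form `is $x$ closer to $y$ than to $z$?'. When every coordinate is measured with error, these comparisons are made between noisy copies of the points, and their outcome is random. Vandaele, Kang, De Bie and Saeys \cite[Theorem 2.1]{VKDS} determined its asymptotic distribution. Their formula shows that, for bounded coordinate differences, the comparison becomes a coin toss when the gap between the true squared distances is much smaller than $\sqrt d$, and becomes reliable when the gap is much larger.

The difference of the observed squared distances is a sum of independent terms, one for each coordinate. The difficulty is that the law of each term depends on the ground truth, which may be unbounded. In this paper we remove that difficulty by \emph{moving the ground truth into deterministic coefficients}. What remains random is an i.i.d.\ sequence in $\R^3$ with identity covariance, and a few lines suffice to handle it.

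\paragraph{Related Work}

The loss of contrast between distances in high dimensions is a classical subject \cite{Beyer}. Closer to our setting, Abdullah et al.\ \cite[Lemma 2.3]{AAKK} used tail bounds to show that Gaussian noise of order up to roughly $d^{-1/4}$ per coordinate preserves a well-separated nearest neighbor. Kannan, Shin and Woodruff \cite{KSW} recover that neighbor under stronger Gaussian noise when the ground truth is low-dimensional. Normal approximations are also known for the error rates of distance-based classifiers \cite{AY}. There the query is drawn from one of the classes, which corresponds to $x\in\{y,z\}$.

For the theorem itself, the only earlier proof we know is the original one \cite[Appendix B]{VKDS}. The statement, and the plan of proving asymptotic normality of the difference of squared distances, belong to that paper. Our tools are classical. The product form of a difference of squared distances is familiar from Anderson's classification statistic \cite{Anderson}. The principle that weighted sums of i.i.d.\ variables are asymptotically normal when no weight dominates is found in the work of Eicker \cite{Eicker} and of H\'ajek and \v{S}id\'ak \cite{HS}. We prove the vector form that we need by the textbook characteristic function argument. Our contribution is the orthonormal decomposition that reduces the theorem to this argument, together with the sharp growth rate it yields.

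\paragraph{Contributions}

\begin{itemize}
\item We give a short proof of the main theorem of \cite{VKDS}, under a weaker growth condition (Theorem \ref{main}, proved in Appendix \ref{proofs}).
\item We explain which parts of the original argument become unnecessary (Remark \ref{compare}).
\item We show that the resulting rate $o(\sqrt d)$ can be improved only for normal noise (Theorem \ref{sharp}). This complement is not used in the main proof.
\end{itemize}

\section{Approximating the Outcome of a Noisy Comparison}
\label{results}

Section \ref{three} states the theorem and the identity behind its proof. Section \ref{limits} determines how far the growth condition can be relaxed.

\subsection{The Normal Approximation for Three Points}
\label{three}

We work with the following objects.

\begin{itemize}
\item For every $d\ge1$, the ground truth consists of three points $x,y,z\in\R^d$. They may depend on $d$ in any way, and we omit $d$ from their notation. We write
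\[
a=x-y,\qquad b=x-z,\qquad \Delta_\infty(d)=\max\{\|a\|_\infty,\|b\|_\infty\}.
\]
\item We observe $x+n_x$, $y+n_y$ and $z+n_z$. The $3d$ noise coordinates $n_{x,k},n_{y,k},n_{z,k}$ are i.i.d. Their law does not depend on $d$, is symmetric about $0$, and has variance $\sigma^2>0$ and finite fourth moment $\mu_4'$.
\end{itemize}

With $\|\cdot\|$ the Euclidean norm, the probability that the noisy query is at least as close to the first candidate as to the second is
\[
P_d=P\bigl(\|x+n_x-y-n_y\|\le\|x+n_x-z-n_z\|\bigr).
\]
The theorem says that $P_d$ is asymptotically determined by one ratio: the true gap $\|b\|^2-\|a\|^2$, divided by the standard deviation $s_d$ of the observed gap. We denote the standard normal distribution function by $\Phi$.

\begin{theorem}
\label{main}
Define $\tau,s_d>0$ and $\zeta_d$ by $\tau^2=2(\mu_4'+3\sigma^4)$ and
\[
s_d^2=\tau^2d+8\sigma^2\bigl(\|a\|^2+\|b\|^2-\langle a,b\rangle\bigr),
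\qquad
\zeta_d=\frac{\|b\|^2-\|a\|^2}{s_d}.
\]
If
\begin{equation}
\label{growth}
\Delta_\infty(d)=o(s_d),
\end{equation}
and in particular if $\Delta_\infty(d)=o(\sqrt d)$, then
\begin{equation}
\label{conclusion}
\lim_{d\to\infty}\bigl|P_d-\Phi(\zeta_d)\bigr|=0.
\end{equation}
\end{theorem}

The proof starts from the difference and the sum of the two displacement vectors. Their ground truth parts and noise parts are
\[
p=a-b,\qquad q=a+b,\qquad u=n_z-n_y,\qquad v=2n_x-n_y-n_z.
\]
Factoring a difference of squares gives
\begin{equation}
\label{factor}
\begin{aligned}
D_d&:=\|a+n_x-n_y\|^2-\|b+n_x-n_z\|^2=\langle p+u,\;q+v\rangle\\
&\phantom{:}=\|a\|^2-\|b\|^2+\sum_{k=1}^d\bigl(u_kv_k+q_ku_k+p_kv_k\bigr).
\end{aligned}
\end{equation}
The triples $(u_kv_k,u_k,v_k)$ are i.i.d., and by symmetry their entries are centered and uncorrelated. This yields both the formula for $s_d$ and the normal limit. The complete proof is in Appendix \ref{proofs}.

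\begin{remark}
\label{strength}
Since $|\langle a,b\rangle|\le\frac12(\|a\|^2+\|b\|^2)$, we have
\begin{equation}
\label{sbounds}
\tau^2d+4\sigma^2\bigl(\|a\|^2+\|b\|^2\bigr)\le s_d^2\le\bigl(\tau^2+24\sigma^2\Delta_\infty(d)^2\bigr)d.
\end{equation}
Thus $\Delta_\infty(d)=o(\sqrt d)$ does imply (\ref{growth}). Theorem 2.1 of \cite{VKDS} is the special case in which $x,y,z$ are the initial segments of three fixed sequences, the noise is continuous, and $\Delta_\infty(d)=o(d^{1/16})$. The refinement in \cite[Remark 2.2]{VKDS} is covered too. One of its hypotheses is $\Delta_\infty(d)^4=o(d+\|a\|\|b\|)$, which by (\ref{sbounds}) already gives $\Delta_\infty(d)=o(\sqrt{s_d})$.
\end{remark}

When $\Delta_\infty(d)$ is bounded, (\ref{sbounds}) shows that $s_d$ has order exactly $\sqrt d$. The transition found in \cite[Corollary 2.3]{VKDS} can then be read off from (\ref{conclusion}).

\begin{corollary}
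Suppose that $\Delta_\infty(d)$ is bounded.
\begin{enumerate}
\item If $(\|b\|^2-\|a\|^2)/\sqrt d\to0$, then $P_d\to\frac12$.
\item If $(\|b\|^2-\|a\|^2)/\sqrt d\to+\infty$, then $P_d\to1$.
\end{enumerate}
\end{corollary}

\begin{remark}
\label{compare}
The proof of Theorem \ref{main} dispenses with three parts of the original argument.
\begin{enumerate}
\item In \cite{VKDS}, the two squared distances are expanded separately, and their variances and covariance are computed term by term. In (\ref{factor}), all covariances vanish by symmetry.
\item Most of the original proof verifies Lindeberg's condition. It chooses a truncation level depending on $d$, expands the truncated mixed moments up to order four, and bounds the resulting sums one at a time. We need none of these estimates, nor Lindeberg's theorem, since only one characteristic function occurs.
\item The exponent $1/16$ is needed there to control a term proportional to $a_k^2b_k^2$. The centered summands in (\ref{factor}) are affine in the ground truth, so no term of degree four arises.
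\end{enumerate}
\end{remark}

\subsection{Sharpness of the Growth Rate}
\label{limits}

A single coordinate of size comparable to $\sqrt d$ can carry a fixed fraction of the variance of $D_d$. The shape of the noise in that coordinate then survives in the limit. The next result, also proved in Appendix \ref{proofs}, shows that this can break the approximation exactly when the noise is not normal.

\begin{theorem}
\label{sharp}
Consider the setting of Section \ref{three}.
\begin{enumerate}
\item If the noise is normal, then (\ref{conclusion}) holds for every choice of ground truth.
\item If the noise is not normal, then for every $\epsilon>0$ there are three fixed sequences whose initial segments satisfy $\Delta_\infty(d)\le\epsilon\sqrt d$ for all large $d$, and for which (\ref{conclusion}) fails.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}

The formula of Vandaele, Kang, De Bie and Saeys follows from one factorization, two symmetries and one Taylor expansion. The argument also explains the denominator of that formula. Written as
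\[
s_d^2=\tau^2d+2\sigma^2\|2x-y-z\|^2+6\sigma^2\|y-z\|^2,
\]
it is Pythagoras' identity for three orthogonal sources of error. The first is pure noise. The second grows with the distance from the query to the midpoint of the candidates, and the third with the distance between the candidates.

Like the original theorem, ours gives no rate of convergence, and it relies on the noise being independent across coordinates. Correlated noise would call for a different argument.

\appendix

\section{Proofs of the Theorems}
\label{proofs}

The main proof quotes only L\'evy's continuity theorem, in the following form \cite[Theorem 2.13 and Lemma 2.11]{vdV}: if real random variables $S_d$ satisfy $\E e^{itS_d}\to e^{-t^2/2}$ for every $t\in\R$, then $P(S_d\le r)\to\Phi(r)$ uniformly in $r\in\R$.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Orthogonality.}
Exchanging $n_y$ and $n_z$ turns $(u_k,v_k)$ into $(-u_k,v_k)$, and negating all the noise turns it into $(-u_k,-v_k)$. Both operations preserve the law of the noise. Hence the sign of either $u_k$ or $v_k$ can be flipped without changing their joint law, and so $1$, $u_k$, $v_k$ and $u_kv_k$ are orthogonal in $L^2$. We have $\E u_k^2=2\sigma^2$ and $\E v_k^2=6\sigma^2$. Moreover $u_kv_k=2n_{x,k}u_k+(n_{y,k}^2-n_{z,k}^2)$, where $n_{x,k}$ is centered and independent of $(n_{y,k},n_{z,k})$, so
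\[
\E[u_k^2v_k^2]=8\sigma^4+2(\mu_4'-\sigma^4)=\tau^2.
\]

\emph{Normalization.}
Put
\[
w_k=\Bigl(\frac{u_kv_k}{\tau},\ \frac{u_k}{\sqrt2\,\sigma},\ \frac{v_k}{\sqrt6\,\sigma}\Bigr),
\qquad
c_k=\frac{1}{s_d}\bigl(\tau,\ \sqrt2\,\sigma q_k,\ \sqrt6\,\sigma p_k\bigr),
\]
and $S_d=\sum_{k=1}^d\langle c_k,w_k\rangle$. The $w_k$ are i.i.d.\ with mean zero and identity covariance, and their law does not depend on $d$. By (\ref{factor}), $D_d/s_d=S_d-\zeta_d$, so $P_d=P(S_d\le\zeta_d)$. Since $2q_k^2+6p_k^2=8(a_k^2+b_k^2-a_kb_k)$, the definition of $s_d$ and condition (\ref{growth}) give
\begin{equation}
\label{weights}
\sum_{k=1}^d\|c_k\|^2=1,
\qquad
\max_{k\le d}\|c_k\|^2\le\frac1d+\frac{24\sigma^2\Delta_\infty(d)^2}{s_d^2}\longrightarrow0.
\end{equation}

\emph{The limit.}
Let $\varphi(\xi)=\E e^{i\langle\xi,w_1\rangle}$ for $\xi\in\R^3$. As $w_1$ has mean zero and identity covariance, $\varphi$ is $C^2$, with value $1$, gradient $0$ and Hessian $-I$ at the origin. Taylor's formula for $\log\varphi$ therefore gives, near the origin,
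\[
\varphi(\xi)=\exp\bigl(-\tfrac12\|\xi\|^2+\|\xi\|^2\rho(\xi)\bigr),
\qquad\text{where }\lim_{\xi\to0}\rho(\xi)=\rho(0)=0.
\]
Fix $t\in\R$. By independence and (\ref{weights}), for all large $d$,
\[
\E e^{itS_d}=\prod_{k=1}^d\varphi(tc_k)
=\exp\Bigl(-\frac{t^2}{2}+t^2\sum_{k=1}^d\|c_k\|^2\rho(tc_k)\Bigr).
\]
Again by (\ref{weights}), the last sum has modulus at most $\max_k|\rho(tc_k)|$, which tends to $0$. So $P(S_d\le r)\to\Phi(r)$ uniformly in $r$. Taking $r=\zeta_d$ proves (\ref{conclusion}).
\end{proof}

It remains to prove the complementary result on sharpness.

\begin{proof}[Proof of Theorem \ref{sharp}]
1. For $d\ge2$, let $L\subseteq\R^d$ be the plane of vectors that are constant on the first $\lfloor d/2\rfloor$ coordinates and constant on the remaining ones. Every $h\in L$ satisfies $\|h\|_\infty\le\|h\|/\sqrt{\lfloor d/2\rfloor}$. Normal noise is invariant under orthogonal maps, so applying one such map to $x$, $y$ and $z$ changes none of $P_d$, $s_d$ and $\zeta_d$. We may thus assume that $a,b\in L$. By (\ref{sbounds}),
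\[
\Delta_\infty(d)\le\frac{\max\{\|a\|,\|b\|\}}{\sqrt{\lfloor d/2\rfloor}}\le\frac{s_d}{2\sigma\sqrt{\lfloor d/2\rfloor}}=o(s_d),
\]
and Theorem \ref{main} applies.

2. Fix $\epsilon>0$ and a parameter $t\in\R$. Let
\[
(p_k,q_k)=
\begin{cases}
(-t/\epsilon,\ \epsilon\sqrt k)&\text{if $k=(m!)^2$ for some $m\ge1$},\\
(0,0)&\text{otherwise},
\end{cases}
\]
which corresponds to the sequences $x=0$, $y=-(p+q)/2$ and $z=(p-q)/2$. Then $\Delta_\infty(d)\le\frac12(\epsilon\sqrt d+|t|/\epsilon)\le\epsilon\sqrt d$ for all large $d$.

Let $d\to\infty$ through the values $(m!)^2$. Since $\sum_{j<m}j!=o(m!)$,
\[
\frac{1}{\sqrt d}\sum_{k\le d}p_kq_k\to-t,\qquad \sum_{k\le d}p_k^2=o(d),\qquad \sum_{k<d}q_k^2=o(d).
\]
It follows that $\zeta_d\to t/\sqrt{\tau^2+2\sigma^2\epsilon^2}$ and, by (\ref{factor}), that
\[
\frac{D_d}{\sqrt d}=-t+\epsilon u_d+\frac1{\sqrt d}\sum_{k<d}u_kv_k+R_d,
\qquad \E R_d^2\to0.
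\]
The sum is independent of $u_d$. By the i.i.d.\ central limit theorem, $D_d/\sqrt d$ converges in law to $-t+\epsilon u_1+\tau g$, where $g$ is standard normal and independent of $u_1$. This law has no atoms, so $P_d\to P(\epsilon u_1+\tau g\le t)$ along these dimensions.

Suppose that (\ref{conclusion}) held for every value of $t$. Then $\epsilon u_1+\tau g$ would be centered normal with variance $\tau^2+2\sigma^2\epsilon^2$. Writing $\psi$ for the characteristic function of the noise, which is real by symmetry, we would have
\[
\psi(\epsilon\theta)^2\,e^{-\tau^2\theta^2/2}=e^{-(\tau^2+2\sigma^2\epsilon^2)\theta^2/2}
\qquad\text{for all }\theta\in\R.
\]
As $\psi$ is continuous and $\psi(0)=1$, this forces $\psi(\theta)=e^{-\sigma^2\theta^2/2}$, so the noise would be normal. Hence (\ref{conclusion}) fails for some $t$.
\end{proof}

\end{document}
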